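# The Traveling Salesman Problem with Pickup and Delivery under Loading Rules: Dimension, Lattice and Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), one vehicle serves $n\ge2$ requests and collects each of them before delivering it. Dumitrescu, Røpke, Cordeau and Laporte proved that the undirected TSPPD polytope has dimension $2n^2-n-2$ when the load is unrestricted. We determine the dimension and the affine hull, with undirected or directed variables, under every *loading rule*. This is a family of routes that contains the one-request routes and is closed under deletion of requests and under concatenation. The answer depends only on the feasible routes with at most four requests, and four cannot be replaced by three. For any downward closed family of admissible loads, combined with free, last-in-first-out or first-in-first-out unloading, we give closed formulas. For $n\ge4$ we identify the lattice generated by the tours in five of these six cases. We also derive facets for the undirected model with free unloading. Finally, we treat identical vehicles under constraints that are only closed under deletion, provided that two spare vehicles are available.

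**Keywords.** Traveling salesman problem, pickup and delivery, capacity, LIFO and FIFO loading, dimension, lattice, facets.

## 1 Introduction

This paper determines the dimension of the polytope of the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD) when the use of the vehicle is restricted. There is a set $N=\{1,\dots,n\}$ of requests, where $n\ge2$. Request $i$ has a pickup vertex $p_i$ and a delivery vertex $d_i$. A vehicle leaves a start depot $s$, visits each of these vertices once, with $p_i$ before $d_i$, and stops at an end depot $t$. The polytope of the problem is the convex hull of the edge incidence vectors of the feasible tours.

Applications usually add further constraints. The vehicle may have a finite capacity (Hernández-Pérez and Salazar-González [2009], Gouveia and Ruthmair [2015]), or some requests may be forbidden to travel together (Factorovich et al. [2020]). Unloading may have to follow a last-in-first-out (LIFO) order (Cordeau et al. [2010b]) or a first-in-first-out (FIFO) order (Cordeau et al. [2010a]), and the cargo may be kept in several stacks (Côté et al. [2012]). Passenger transport brings ride time limits and time windows (Cordeau [2006]). Such constraints can force new equations, which must be known before one can tell whether a cutting plane defines a facet.

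For the unrestricted undirected problem, Ruland [1994] bounded the dimension by $2n^2-n-2$. Dumitrescu et al. [2008, Theorem 3.5] proved equality by building a triangular system from combinations of tours, and theirs is the theorem that we extend. Balas et al. [1995] established the dimension of the directed polytope with precedence constraints but no loading constraints. Factorovich et al. [2020] give polyhedral results for a formulation with pairwise incompatibilities and free unloading. We have not compared these with ours in detail, and we claim no priority for that special case. Side constraints can make the question intractable: for the asymmetric TSP with time windows, finding the dimension is NP-hard (Ascheuer et al. [2000]). We know of no earlier dimension theorem for general loading constraints.

Our main result, Theorem 3.3, covers every *loading rule* (Definition 2.1), with undirected or directed variables. It gives the dimension and the affine hull in terms of the feasible routes with at most four requests. Both can therefore be computed in polynomial time from $O(n^4)$ feasibility tests. The number four is optimal, and so is the order $n^4$ for deterministic algorithms.

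Theorem 4.1 evaluates the dimension for any downward closed family of admissible loads under free, LIFO and FIFO unloading. For instance, suppose that the graph of pairs of requests that fit together has $m$ edges and $\kappa$ components. With undirected variables and free unloading, the dimension is then
$$n^2+2m-1-\kappa .$$
The complete graph gives the value of Dumitrescu et al. We also strengthen their theorem for the unrestricted problem itself. For $n\ge4$, every integer point of the affine hull is an integer affine combination of tours that never carry more than two requests.

Section 2 sets up the model. Section 3 proves the general theorem, and Section 4 derives the closed formulas. Facets are obtained in Section 5, several vehicles are considered in Section 6, and Section 7 concludes.

## 2 Mathematical model

In the *undirected model*, the edges are $(s,p_i)$ and $(d_i,t)$ for $i\in N$, and all pairs of non-depot vertices. This is the graph of Dumitrescu et al. [2008] without the edge between the depots, whose variable they fix at 1. In the *directed model*, the edges are the arcs $(s,p_i)$ and $(d_i,t)$, and all ordered pairs of distinct non-depot vertices except the pairs $(d_i,p_i)$. A statement applies to both models unless one is specified.

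A *route* $R$ is an ordering of the vertices $p_i,d_i$ of a set $N(R)\subseteq N$ of requests in which each $p_i$ precedes $d_i$. We put $|R|=|N(R)|$, and call $R$ a *tour* if $N(R)=N$. The *subroute* $R|_S$ keeps only the requests in $S$, and $R-i$ is obtained by deleting request $i$. The route $\langle i\rangle=(p_i,d_i)$ is a *direct trip*. A tour is *serial* if it is a concatenation of direct trips.

Let $\chi(R)$ be the incidence vector of the path $(s,R,t)$, with $\chi(\emptyset)=0$. The *degree* of a vector at a vertex is the sum of its entries on the incident edges. Tours satisfy the *degree equations*: the degree is 1 at $s$ and $t$, and 2 elsewhere.

**Definition 2.1.** *A family $\mathscr R$ of routes is* hereditary *if it contains all direct trips and all subroutes of its members. It is a* loading rule *if it also contains the concatenation of any two members with disjoint request sets. The members of $\mathscr R$ are called* feasible, *and*
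$$\mathsf P(\mathscr R)=\operatorname{conv}\{\chi(T):T\in\mathscr R\text{ is a tour}\}.$$

Capacities, incompatibilities, compartments, stacks and queues all give loading rules, as long as each request can be carried alone. So do ride time limits, if travel times obey the triangle inequality. An intersection of loading rules is a loading rule. The family of all routes gives the TSPPD polytope.

We call the edges $(s,p_i)$, $(d_i,t)$ and $(d_i,p_j)$, $i\ne j$, *linking*, and all other edges *inner*. The inner edges are thus $(p_i,d_i)$, $(p_i,p_j)$, $(d_i,d_j)$ and, in the directed model only, $(p_i,d_j)$ with $i\neq j$. In the undirected model, the edge between $p_i$ and $d_j$, $i\ne j$, is linking whichever way it is traversed.

**Definition 2.2.** *For a route $R$, let*
$$\psi(R)=\chi(R)-\sum_{i\in N(R)}\chi(\langle i\rangle),$$
*and let $\phi(R)$ be the restriction of $\psi(R)$ to the inner edges.*

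Up to sign, the cost of $\psi(R)$ is the saving of $R$ in the sense of Clarke and Wright [1964]. Joining two routes changes only linking edges, so $\phi$ is additive under concatenation. Let $\hat R$ be a tour obtained by appending to $R$ the direct trips of the missing requests. Then $\phi(\hat R)=\phi(R)$, and a loading rule that contains $R$ also contains $\hat R$.

## 3 Dimension of the polytope of a loading rule

We treat the linking edges and the inner edges separately. Fix a serial tour $T_0$. Let $Z$ be the lattice of integer vectors that vanish on the inner edges and have degree zero at every vertex.

Serial tours correspond to the tours of an asymmetric TSP on $n+1$ cities, so the number $n^2-n-1$ below is the classical dimension of that polytope (see Grötschel and Padberg [1985]). We include a proof because we also need the lattice.

**Proposition 3.1.** *Let $\mathscr T$ be a set of tours containing all serial tours, and let $\Lambda$ be the lattice generated by $\chi(T)-\chi(T_0)$, $T\in\mathscr T$. Restriction to the inner edges maps $\Lambda$ onto the lattice generated by $\phi(T)$, $T\in\mathscr T$. The kernel is a sublattice of $Z$ of full rank $n^2-n-1$, and it equals $Z$ if $n\ge4$. In particular,*
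$$\dim\operatorname{conv}\{\chi(T):T\in\mathscr T\}=n^2-n-1+\operatorname{rank}\{\phi(T):T\in\mathscr T\}.\tag{1}$$

*Proof.* The restriction of $\chi(T)-\chi(T_0)$ is $\phi(T)$. The kernel lies in $Z$ and contains all differences of serial tours, so it suffices to study these differences.

Write $e(u,v)$ for the unit vector of an edge. For $i\ne j$, put
$$y_{ij}=e(d_i,p_j)-e(d_i,t)-e(s,p_j).$$
These vectors are linearly independent. Let $z\in Z$ have entry $\lambda_{ij}$ on $(d_i,p_j)$. Then $z-\sum\lambda_{ij}y_{ij}$ is supported on depot edges and has degree zero at every non-depot vertex, so it vanishes. The degree at $s$ gives $\sum\lambda_{ij}=0$. Hence $Z$ is generated by the vectors $y_{ij}-y_{kl}$ and has rank $n(n-1)-1$.

The serial tour $\langle i_1\rangle\cdots\langle i_n\rangle$ has $\psi=y_{i_1i_2}+\dots+y_{i_{n-1}i_n}$. Call two ordered pairs $(i,j)$ and $(k,l)$ *related* if they are arcs of a common directed Hamiltonian cycle on $N$. Opening that cycle at one arc or at the other gives two serial tours whose difference is $y_{ij}-y_{kl}$.

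For $n=2$, the two pairs are related. For $n\ge4$, disjoint pairs are related, so $(i,j)$ is connected to $(j,i)$ through a pair disjoint from both. Also, $(i,j)$ is related to $(j,k)$ for $k\ne i$. Any two pairs are therefore connected by a chain of related pairs, and the differences of serial tours generate $Z$.

For $n=3$, the pairs fall into two classes, the two directed triangles. Modulo differences within a class, the serial tours in the orders $1,2,3$ and $3,2,1$ differ by $2(y_{12}-y_{21})$. The rank is again full. □

The next result reduces every route to short subroutes of itself. Since only subroutes occur, it applies within any hereditary family.

**Proposition 3.2.** *For every route $R$, the vector $\psi(R)$ is an integer combination of the vectors $\psi(R|_S)$ with $S\subseteq N(R)$ and $|S|\le4$. The same holds for $\phi$.*

*Proof.* We may assume that $|R|\ge2$. Let $p_i$ be the first vertex of $R$. Let $S$ consist of $i$ and of the requests that have a vertex next to $p_i$ or $d_i$ in $R$. Since $p_i$ comes first, $2\le|S|\le4$.

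The vertices $p_i$ and $d_i$ have the same predecessors and successors in $(s,R,t)$ as in $(s,R|_S,t)$. These neighbors determine which edges are removed and added when request $i$ is deleted. Hence $\chi(R)-\chi(R-i)=\chi(R|_S)-\chi(R|_S-i)$. Subtracting $\chi(\langle i\rangle)$ from both sides gives
$$\psi(R)-\psi(R-i)=\psi(R|_S)-\psi(R|_S-i).\tag{2}$$
Induction on $|R|$ proves the claim for $\psi$, and restriction proves it for $\phi$. □

Let $\mathscr R_4=\{R\in\mathscr R:|R|\le4\}$. Call a tour *almost serial* if it consists of a route with at most four requests followed by direct trips.

**Theorem 3.3.** *Let $\mathscr R$ be a loading rule on $n\ge2$ requests. The following statements hold in both models.*

i. *The dimension is*
$$\dim\mathsf P(\mathscr R)=n^2-n-1+\operatorname{rank}\{\phi(R):R\in\mathscr R_4\}.$$

ii. *The affine hull of $\mathsf P(\mathscr R)$ is defined by the degree equations and the equations $c\cdot x=\sum_{i\in N}c(p_i,d_i)$, where $c$ ranges over the vectors supported on the inner edges and orthogonal to all $\phi(R)$, $R\in\mathscr R_4$.*

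iii. *Every feasible tour is an affine combination, with integer coefficients, of feasible almost serial tours.*

*The dimension and the affine hull can be computed in polynomial time after $O(n^4)$ feasibility tests, each on a route with at most four requests.*

*Proof.* Let $\Phi$ be the lattice generated by $\phi(R)$, $R\in\mathscr R_4$. By Proposition 3.2 and heredity, $\Phi$ contains $\phi(R)$ for every feasible route $R$. Conversely, each generator $\phi(R)$ equals $\phi(\hat R)$, and $\hat R$ is a feasible almost serial tour. The image in Proposition 3.1 is therefore $\Phi$, whether $\mathscr T$ consists of all feasible tours or only of the almost serial ones. Statement (i) follows from (1).

For $n\ge4$, the two lattices $\Lambda$ also have the same kernel $Z$. One contains the other, so they are equal. This proves (iii), which is trivial for $n<4$.

The equations in (ii) are valid because $c\cdot\phi(T)=0$ for every feasible tour $T$. Suppose that $x$ satisfies all of them. The restriction of $x-\chi(T_0)$ to the inner edges then lies in the real span of $\Phi$. After subtracting a vector in the span of $\Lambda$, we are left with a vector that is supported on linking edges and has all degrees zero. The computation with the $y_{ij}$ in Proposition 3.1 places this vector in the span of $Z$, hence in the span of $\Lambda$. Thus $x$ lies in the affine hull.

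Finally, there are $O(n^4)$ routes with at most four requests, and their vectors $\phi(R)$ have entries $0,\pm1$. Gaussian elimination completes the computation. □

**Proposition 3.4.** *Let $n\ge4$. In either model, there are two loading rules that have the same routes with at most three requests but polytopes of different dimensions. A deterministic algorithm that finds the dimension, and accesses the rule only by feasibility tests, needs at least $\lfloor n/4\rfloor^4$ tests in the worst case.*

*Proof.* Consider the route
$$R^*=(p_1,p_2,p_3,p_4,d_2,d_4,d_1,d_3).$$
Let $c$ be $1$ on $(p_i,p_j)$ and $-1$ on $(d_i,d_j)$ whenever $\{i,j\}$ is $\{1,2\}$, $\{1,4\}$ or $\{3,4\}$, and let it be zero elsewhere. Clearly $c\cdot\phi$ vanishes on the subroutes with at most two requests. The subroutes with three requests have the pickup and delivery orders
$$123/213,\qquad124/241,\qquad134/413,\qquad234/243,$$
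and each gives $1-1=0$. In contrast, $c\cdot\phi(R^*)=2-1=1$.

Partition $N$ into four classes of size at least $\lfloor n/4\rfloor$. A *copy* of $R^*$ replaces each request $r\in\{1,2,3,4\}$ by a member of class $r$. Define $c$ on all requests according to their classes. Every route splits uniquely into *blocks* at the moments when the vehicle is empty, and every nonempty subroute of a copy is a single block.

Let $\mathscr R^0$ consist of the routes whose blocks are proper subroutes of copies. For a copy $Q$, define $\mathscr R^Q$ by allowing the block $Q$ as well. These families are loading rules, and they agree on routes with at most three requests. Now $c\cdot\phi$ vanishes on $\mathscr R^0$ but not at $Q$, so Theorem 3.3 gives $\dim\mathsf P(\mathscr R^Q)>\dim\mathsf P(\mathscr R^0)$. A correct algorithm run on $\mathscr R^0$ must therefore test a member of each set $\mathscr R^Q\setminus\mathscr R^0$. These sets are pairwise disjoint. □

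## 4 Capacity, LIFO and FIFO constraints

Let $\mathscr I$ be a family of subsets of $N$, the *admissible loads*, which contains all singletons and is closed under taking subsets. We consider the routes on which the set of requests on board always belongs to $\mathscr I$. *Free* unloading imposes nothing more. Under *LIFO*, each delivery concerns the request on board that was collected last. Under *FIFO*, it concerns the one collected first. Each of the three policies gives a loading rule.

The *compatibility graph* $H$ has vertex set $N$, and its edges are the two-element members of $\mathscr I$. Let $m$ be its number of edges, $\kappa$ its number of components, and $n_r$ its number of vertices of degree $r$. Two further parameters are needed for FIFO.

- Consider the components of $H$ that have at least one edge and in which every cycle length is a multiple of four. These components are bipartite. Let $\mu$ be the total number of their color classes in which every vertex has degree at most two.
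- For a three-element set $J\in\mathscr I$, let $\nu(J)$ be the number of its members that have degree two in $H$. Put $\theta=n_1+n_2-\sum_J\min\{2,\nu(J)\}$, where the sum is over all such $J$.

**Theorem 4.1.** *For every $n\ge2$ and every family $\mathscr I$ as above, the dimension of the polytope is given by the following table.*

| Unloading | Undirected model | Directed model |
|---|---|---|
| Free | $n^2+2m-1-\kappa$ | $n^2-2n+6m-1+n_0$ |
| LIFO | $n^2+2m-1-2\kappa+n_0$ | $n^2-2n+4m-1+n_0$ |
| FIFO | $n^2+2m-1-\kappa-\mu$ | $n^2-2n+6m-1+n_0-\theta$ |

*Proof.* If a route uses an inner edge between two different requests, these requests are on board together, so they are adjacent in $H$. Under LIFO, moreover, $p_i$ is never followed immediately by $d_j$ with $j\ne i$. Discard the inner edges excluded by these observations, and let $u$ be the number that remain. In the undirected model, $u=n+2m$. In the directed model, $u=n+4m$ for LIFO and $u=n+6m$ otherwise.

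Let $W$ be the space of weights $c$ on the remaining inner edges that satisfy $c\cdot\phi(R)=0$ for every feasible route $R$. By Proposition 3.2 and Theorem 3.3, the dimension of the polytope is
$$n^2-n-1+u-\dim W.\tag{3}$$
We write
$$w_i=c(p_i,d_i),\quad a_{ij}=c(p_i,p_j),\quad b_{ij}=c(d_i,d_j),\quad g_{ij}=c(p_i,d_j)\qquad(i\ne j).$$
An undirected weight vector gives each route the same value as the corresponding directed one with $a_{ij}=a_{ji}$, $b_{ij}=b_{ji}$ and $g=0$. The undirected solutions are therefore the directed solutions with these properties. We compute $\dim W$ case by case.

**1. LIFO.** Let $j$ and $k$ be neighbors of $i$. The route $(p_i,p_j,d_j,d_i)$ if $j=k$, or the route $(p_i,p_j,d_j,p_k,d_k,d_i)$ if $j\ne k$, is feasible and gives
$$a_{ij}+b_{ki}=w_i.\tag{4}$$
Hence each non-isolated request $i$ has numbers $\alpha_i,\beta_i$ such that
$$a_{ij}=\alpha_i,\qquad b_{ji}=\beta_i,\qquad w_i=\alpha_i+\beta_i\tag{5}$$
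for all its neighbors $j$.

Conversely, assume (5), and let $i$ be a request of a feasible LIFO route. Either $p_i$ is followed by $d_i$, or $p_i$ is followed by a pickup and $d_i$ is preceded by a delivery. Assign this one arc, or these two arcs, to $i$. Their total weight is $w_i$, and every inner arc of the route is assigned exactly once. Thus $c\in W$.

An isolated request has the single free weight $w_i$, so $\dim W=2n-n_0$ in the directed model. In the undirected model, symmetry says that $\alpha$ and $\beta$ are constant on each component with an edge. This gives $\dim W=2\kappa-n_0$.

**2. Free unloading.** Relations (5) still hold. For adjacent $i$ and $j$, the route $(p_i,p_j,d_i,d_j)$ gives
$$a_{ij}+g_{ji}+b_{ij}=w_i+w_j,\tag{6}$$
that is, $g_{ji}=\alpha_j+\beta_i$. The resulting weights charge $\alpha_i$ for leaving $p_i$ and $\beta_i$ for entering $d_i$, for every non-isolated $i$, while isolated requests are always served by direct trips. These weights therefore belong to $W$, and $\dim W=2n-n_0$ in the directed model.

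In the undirected model, $\alpha$ and $\beta$ are constant on each component with an edge, and $g=0$ means that $\beta=-\alpha$. Hence $\dim W=\kappa$.

**3. FIFO, directed model.** Relation (6) holds and determines $g$ from $w,a,b$. If $i$ and $k$ are distinct neighbors of $j$, the route $(p_i,p_j,d_i,p_k,d_j,d_k)$ gives $a_{ij}+g_{ji}+g_{kj}+b_{jk}=w_i+w_j+w_k$. Given (6), this is equivalent to
$$b_{ij}+a_{jk}=w_j.\tag{7}$$
If $\{i,j,k\}$ is an admissible triple, the route $(p_i,p_j,p_k,d_i,d_j,d_k)$ is feasible. Given (7), its relation is equivalent to
$$a_{ij}+g_{ki}+b_{jk}=w_i+w_k.\tag{8}$$

We claim that (6)–(8) define $W$. Every feasible FIFO route with at most three requests is a concatenation of direct trips and routes of the three shapes just used, so $c\cdot\phi$ vanishes on it. For a longer route $R$, take $i$ and $S$ as in the proof of Proposition 3.2. By induction, it suffices to show that $c\cdot(\phi(R)-\phi(R-i))=0$.

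If $|S|\le3$, this follows from (2). If $|S|=4$, then FIFO forces
$$R=(p_i,p_j,\dots,p_k,d_i,p_l,\dots)$$
with $i,j,k,l$ distinct, because the first two deliveries are $d_i$ and $d_j$. Here $\{i,j,k\}\in\mathscr I$, and $j,l$ are neighbors of $k$. By (8) and then (7),
$$c\cdot(\phi(R)-\phi(R-i))=a_{ij}+g_{ki}-a_{kl}-w_i=w_k-b_{jk}-a_{kl}=0.$$
This proves the claim.

We now count solutions. For fixed $j$, relations (7) involve only $w_j$ and the unknowns $a_{jk},b_{kj}$, and these groups of unknowns are disjoint for different $j$.

- If $j$ has degree zero, its group has one free parameter.
- If $j$ has degree one, there are three unknowns and no relation.
- If $j$ has exactly two neighbors $i$ and $k$, there are three free parameters: $w_j$, $a_{jk}$ and
$$\varepsilon_j(i,k)=a_{ji}-a_{jk}=b_{ij}-b_{kj}=-\varepsilon_j(k,i).$$
- If $j$ has degree at least three, any two of the $a_{jk}$ are equal, by (7) applied with a third neighbor. The same holds for the $b_{kj}$. There are two free parameters, and all the differences $\varepsilon_j(i,k)$ vanish.

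The total is $2n-n_0+n_1+n_2$. By (6), relation (8) reads $a_{ij}-a_{ik}=b_{ik}-b_{jk}$. Over the six orderings of an admissible triple $J=\{i,j,k\}$, it says exactly that
$$\varepsilon_i(j,k)=\varepsilon_j(k,i)=\varepsilon_k(i,j).$$
This eliminates $\min\{2,\nu(J)\}$ parameters. A vertex of degree two lies in at most one triangle, so different triples involve different parameters. Hence $\dim W=2n-n_0+\theta$.

**4. FIFO, undirected model.** Relation (6) now determines $b_{ij}=w_i+w_j-a_{ij}$, and (7) becomes
$$a_{ij}-a_{jk}=w_i\qquad\text{for distinct neighbors } i,k \text{ of } j.\tag{9}$$
Given these relations, (8) says that $w$ vanishes on every admissible triple.

The system splits over the components of $H$, and an isolated vertex contributes one parameter. Let $C$ be a component with an edge. Its solutions with $w=0$ are those with $a$ constant, and they form a line. It remains to find the dimension of the space of possible vectors $w$ on $C$.

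Exchanging $i$ and $k$ in (9) shows that two distinct vertices with a common neighbor have opposite weights. In particular, all neighbors of a vertex of degree at least three have weight zero.

Suppose that $w_v\ne0$. Let $X$ and $Y$ be the sets of vertices reached from $v$ by walks of even and of odd length. On $X$, the weights are determined by $w_v$ and equal $\pm w_v$. Hence every vertex of $Y$ has degree at most two. If $C$ were not bipartite, then $Y$ would contain all its vertices, and $C$ would be an odd cycle. Going twice around it in steps of length two would give $w_v=-w_v$. So $C$ is bipartite, with color classes $X$ and $Y$. A cycle of length $2r$ changes the sign $r$ times, so $r$ is even.

Conversely, suppose that all cycle lengths in $C$ are multiples of four, that $X$ and $Y$ are its color classes, and that all degrees in $Y$ are at most two. Replace each vertex of degree two in $Y$ by an edge between its neighbors. The resulting multigraph on $X$ is bipartite, so it has a proper coloring $\sigma:X\to\{1,-1\}$. Put $w=\sigma$ on $X$, $w=0$ on $Y$, and $a_{ij}=\sigma_i/2$ for adjacent $i\in X$ and $j\in Y$. This solves (9), and (8) is void because $C$ has no triangle.

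Each color class counted by $\mu$ thus contributes exactly one more parameter, and there are no others. Hence $\dim W=\kappa+\mu$.

Substituting the six values of $\dim W$ into (3) gives the table. □

**Example.** Take four requests with demands $1,1,2,3$ and a vehicle of capacity 3. Then $H$ is a triangle together with an isolated vertex, $\mu=0$ and $\theta=3$. Under free, LIFO and FIFO unloading, the undirected dimensions are 19, 18 and 19, against 26 for the unrestricted problem. The directed dimensions are 26, 20 and 23.

**Corollary 4.2.** *In the undirected model with free unloading, the dimension is $2n^2-n-2$ if and only if every two requests fit together. When they do, the undirected LIFO polytope has dimension $2n^2-n-3$, and for $n\ge3$ the undirected FIFO polytope has dimension $2n^2-n-2$.*

*Proof.* We have $2m-\kappa\le n^2-n-1$, with equality exactly when $H$ is complete. A complete graph has $n_0=0$, and it has $\mu=0$ if $n\ge3$. □

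The value $2n^2-n-2$ therefore holds for every set of tours that includes all those carrying at most two requests at a time. This covers a vehicle with two or more stacks, each able to hold any single request.

**Corollary 4.3.** *Let $n\ge4$, and consider any case of Theorem 4.1 other than undirected FIFO. Every integer point of the affine hull of the polytope is an affine combination, with integer coefficients, of feasible almost serial tours.*

*Proof.* Cases 1–3 of the preceding proof use only additions and subtractions, and they express all weights as integer combinations of free parameters. They remain valid for weights in $\mathbb R/\mathbb Z$. By lifting the parameters, we see that every solution over $\mathbb R/\mathbb Z$ is the reduction of a member of $W$.

Let $x$ be an integer point of the affine hull. Let $v$ be the restriction of $x-\chi(T_0)$ to the inner edges; it vanishes on the discarded ones. Suppose that $v$ is not in the lattice $\Phi$ generated by the feasible $\phi(R)$. Then some homomorphism $\mathbb Z^u\to\mathbb R/\mathbb Z$ vanishes on $\Phi$ but not at $v$. Its lift belongs to $W$ and is not orthogonal to $v$, contrary to Theorem 3.3(ii).

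Hence $v\in\Phi$. By Proposition 3.1, $x-\chi(T_0)\in\Lambda+Z=\Lambda$, where $\Lambda$ is generated by the differences of feasible tours. Theorem 3.3(iii) finishes the proof. □

Applied to the loads of at most two requests, Corollaries 4.2 and 4.3 give the statement on the unrestricted problem made in the introduction.

**Remark 4.4.** For general loading rules, the rank in Theorem 3.3 can encode the rank of any 0/1 matrix $M$ with at least two ones in each row. Let $M$ have $r$ rows, $q$ columns and $m$ ones, and create a request for each row and each column. For each row $h$, order cyclically the columns in which it has a one. Take the smallest loading rule that contains $(p_i,p_h,d_i,p_k,d_h,d_k)$ whenever $k$ follows $i$ in this order.

In the undirected model, the relations are $b_{ih}=w_i+w_h-a_{ih}$ and $a_{ih}-a_{kh}=w_i$. They are solvable exactly when the column weights lie in $\ker M$, and they then leave two free parameters per row. By (3), with $n=q+r$ and $u=n+2m$, the dimension is $n^2+2m-1-q-2r+\operatorname{rank}M$.

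## 5 Valid inequalities

In this section the model is undirected, unloading is free, and $\mathscr I$ and $H$ are as in Section 4. For $S\subseteq N$, let $x^P(S)$ be the sum of $x(p_i,p_j)$ over the pairs $\{i,j\}\subseteq S$. Let $x^D[S]$ be the sum of $x(d_i,d_j)$ over the pairs $\{i,j\}$ that meet $S$.

The inequalities $x^P(U)+\sum_{i\in U}x(p_i,d_i)\le|U|$ belong to the order matching constraints introduced by Ruland [1994]. Their facet property for the unrestricted problem is Proposition 4.5 of Dumitrescu et al. [2008]; see also Dumitrescu [2008]. Under loading constraints they are the case $A=\emptyset$ of a larger family.

**Proposition 5.1 (Separator order matching constraints).** *Partition $N$ into sets $A,U,B$, possibly empty, such that no edge of $H$ joins $A$ to $B$. Then*
$$x^P(A\cup U)+\sum_{i\in U}x(p_i,d_i)-x^D[A]\le|U|\tag{10}$$
*is valid. It defines a facet if $|U|\ge2$ and $U$ induces a connected subgraph of $H$.*

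*Proof.* In a feasible tour, the pickups of $A\cup U$ form $|A|+|U|-x^P(A\cup U)$ maximal runs of consecutive vertices. If $i\in U$ and $x(p_i,d_i)=1$, then $d_i$ immediately follows a run. If $i\in A$ and $d_i$ immediately follows a pickup, that pickup belongs to $i$ or to a neighbor of $i$, so again $d_i$ follows a run. At most $x^D[A]$ deliveries of $A$ immediately follow another delivery. The number of runs is therefore at least $\sum_{i\in U}x(p_i,d_i)+|A|-x^D[A]$, which is (10).

Now let $U$ be connected, with $|U|\ge2$. Let $c^*$ be the coefficient vector of (10), and call a feasible route $R$ *tight* if $c^*\cdot\phi(R)=0$. The face contains all serial tours, and it contains $\hat R$ exactly when $R$ is tight. It is a proper face, since $(p_i,p_j,d_i,d_j)$ is not tight for adjacent $i,j\in U$. By (1) and Case 2 of Theorem 4.1, it suffices to show that the weights $(w,a,b)$ orthogonal to all tight $\phi(R)$ form a space of dimension at most $\kappa+1$.

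The vector $c^*$ has $w_i^*=1$ on $U$ and $w_i^*=0$ elsewhere. Its pair $(a^*_{ij},b^*_{ij})$ is $(1,0)$ on the edges of $H$ inside $U$, $(1,-1)$ on those meeting $A$, and $(0,0)$ on those meeting $B$. The route behind (4) is thus tight if $i\notin U$. It is also tight if $i\in U$, $j\in A\cup U$ and $k\in B\cup U$. This has two consequences.

- At a non-isolated vertex $i\notin U$, both $a$ and $b$ are constant on the incident edges, and their sum is $w_i$.
- Since $U$ is connected and $|U|\ge2$, there are numbers $\alpha,\beta$ such that every $i\in U$ has $w_i=\alpha+\beta$, has $a_{ij}=\alpha$ for its neighbors $j\in A\cup U$, and has $b_{ik}=\beta$ for its neighbors $k\in B\cup U$.

We show that $w_j=0$ for every non-isolated $j\notin U$. If $j$ has a neighbor $i\notin U$, the route $(p_i,p_j,d_i,d_j)$ is tight, and so $w_i+w_j=a_{ij}+b_{ij}=w_i$. Otherwise, choose a neighbor $i\in U$ of $j$ and a neighbor $k\in U$ of $i$. Use the route
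$$(p_j,p_i,d_j,p_k,d_k,d_i)\ \text{ if } j\in A,\qquad(p_i,p_k,d_k,p_j,d_i,d_j)\ \text{ if } j\in B.$$
It is feasible and tight, and it gives $\alpha+\beta=w_i+w_j$. Again $w_j=0$.

It follows that $b=-a$ on every edge with an end outside $U$. Thus $\alpha$ and $\beta$ determine the weights of all edges meeting $U$. These values propagate through the vertices outside $U$ to the whole component containing $U$. Every other component has at most one parameter, so the total is at most $\kappa+1$. □

Suppose that $H$ is connected and $U=N$. Every feasible LIFO tour satisfies (10) with equality, since each maximal run of pickups is followed by the delivery of its last request. By Theorem 4.1, the LIFO tours affinely span this facet.

## 6 Several vehicles and time windows

Time windows are not preserved by concatenation. They do define a hereditary family if each request can be served alone, waiting is allowed, and travel times obey the triangle inequality: a subroute can keep the service times of the original route. The same holds when ride time limits, route duration limits and a loading rule are added.

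Let $\mathscr R$ be hereditary. A *solution* is a set of nonempty feasible routes whose request sets partition $N$. Its vector is the sum of their incidence vectors. Let $\mathsf P_K(\mathscr R)$ be the convex hull of the vectors of the solutions with at most $K$ routes, and let $K_0$ be the least number of routes in a solution.

**Theorem 6.1.** *If $\mathscr R$ is hereditary and $K\ge\min\{K_0+2,n\}$, then in both models the affine hull of $\mathsf P_K(\mathscr R)$ is*
$$\sum_{i\in N}\chi(\langle i\rangle)+\operatorname{span}\{\psi(R):R\in\mathscr R_4\}.\tag{11}$$
*The conclusion can fail for $K=K_0+1$.*

*Proof.* The vector of a solution is $\sum_i\chi(\langle i\rangle)$ plus the sum of $\psi(R)$ over its routes. By Proposition 3.2, it lies in (11).

Conversely, let $R\in\mathscr R$ with $|R|\ge2$, and let $i\in N(R)$. Delete the requests of $R$ from a solution with $K_0$ routes, and discard any empty routes. Complete what remains either by $R$, or by the two routes $R-i$ and $\langle i\rangle$. Both solutions have at most $\min\{K_0+2,n\}$ routes, and their vectors differ by $\psi(R)-\psi(R-i)$. Deleting the requests of $R$ one at a time expresses $\psi(R)$ as a sum of such differences. The affine hull is therefore all of (11).

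For the last statement, let $n=4$, and let $\mathscr R$ consist of the subroutes of the route $R^*$ in Proposition 3.4. Then $K_0=1$. There are eight solutions with at most two routes, so $\dim\mathsf P_2(\mathscr R)\le7$.

In the undirected model, the six vectors $\psi(R)$ with $|R|=2$ are linearly independent, since each has its own edge $(p_i,p_j)$. Each of them has equal entries on $(p_2,p_3)$ and $(d_2,d_3)$, whereas $\psi(R^*-4)$ does not. The weights in Proposition 3.4 show that $\psi(R^*)$ lies outside the span of these seven vectors. Hence (11) has dimension at least 8. The same bound holds in the directed model, because forgetting orientations is a linear map. □

## 7 Conclusions

Under every loading rule, the dimension and the affine hull of the pickup and delivery polytope are determined by the feasible routes with at most four requests. For downward closed load restrictions with free, LIFO or FIFO unloading, this leads to closed formulas, one of which contains the theorem of Dumitrescu et al. [2008] as a special case. The same reduction gives facets of the undirected polytope with free unloading. It also gives the affine hull under time windows, subject to the triangle inequality, when two spare vehicles are available. We have not tested the inequalities (10) computationally, and we leave their separation open.
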